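# A sharp sensitivity bound for the largest derivative effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2025) bounds the average derivative effect of a continuous exposure when the log odds ratio between the latent and observed generalized propensity scores is $\gamma$-Lipschitz in the dose. We ask how much more this model can deliver for two purposes: showing that the exposure raises the mean outcome in some latent subgroup, and bounding a constant effect. Assuming a compact dose range, an outcome law that varies continuously with the dose, and a regression function with a Lipschitz derivative, we find in closed form the sharp lower bound on the largest latent slope. An analogue holds for ordinal doses. If the effect is constant and the observed regression is affine in the dose, the same formula gives the exact identified set. With a common observed slope, independent symmetric errors and a dose range of length $R$, its width is between $1/(1+\gamma R)$ and $1$ times that of Zhang's interval, and both extremes occur. We also give finite-sample confidence limits under a known variance bound. At a normal linear regression without covariates, they achieve the optimal rate, which is $n^{-1/5}$ for a uniform dose and $(\log n)^{-1/4}$ for a normal dose.

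## 1 Introduction

When a sensitivity analysis fails to rule out a confounded explanation, either such an explanation exists or the analysis has not used its assumptions fully. For the average effect of a binary treatment under the model of Tan (2006), Dorn and Guo (2023) settled which is the case. Continuous exposures add a difficulty, because one unmeasured confounder must account for the data at all doses at once.

Zhang (2025) extends Tan's model to continuous exposures and bounds the average derivative effect (ADE). The bounds average a local quantity: the slope of the observed regression, plus or minus $\gamma$ times the mean absolute deviation of the outcome at the same dose. They have two natural uses. The value of $\gamma$ at which they reach zero measures the evidence that the exposure has an effect, in the tradition of Cornfield et al. (1959). In the partially linear model, which is Zhang's first example, they bound the common slope. For either use, one might hope to do better by comparing distant doses. We determine how much can be gained.

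The closest earlier bounds compare doses two at a time. Dorn, Guo and Kallus (2025) express the binary-treatment bounds through tail means of the outcome, and Dalal and Tchetgen Tchetgen (2025) apply bounds of this kind to pairs of continuous doses. We will see that pairs do not suffice for our problem and that triples do. Marmarelis et al. (2023) bound dose-response curves under a related infinitesimal model. Junzhe Zhang (2026) obtains sharp dose-response bounds under Lipschitz restrictions on counterfactual means, and Chernozhukov et al. (2026) treat the partially linear model with $R^2$ sensitivity parameters. Our restriction on the largest slope is a subgroup-mean version of monotone treatment response (Manski, 1997) and of the bounded null hypotheses of Caughey et al. (2023).

Several tools are borrowed. Zhang's model says that the confounder, viewed as a random function of the dose, satisfies metric differential privacy. Geometric and Laplace noise have known optimality properties in that setting (Ghosh et al., 2012; Koufogiannis et al., 2015; Fernandes et al., 2021), and we use them as confounders. We also use Laplace deconvolution (see Calmon et al., 2025), isotonic regression (see Groeneboom and Jongbloed, 2014), a comparative statics argument of the kind in Quah and Strulovici (2009), and the martingale coupling of Strassen (1965). The new step is to show that isotonic regression, applied separately at each dose, turns a list of necessary inequalities into a single causal model.

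Sections 2 and 3 give the setting and a three-dose inequality. Section 4 shows that, under regularity conditions on the observed law, this inequality yields the sharp bound on the largest latent slope. It then treats constant effects and ordinal exposures, the latter being a direction proposed by Zhang. Section 5 gives confidence limits and matching lower bounds at normal linear regressions without covariates. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We observe covariates $X$, a real dose $A$ and an outcome $Y$, with joint law $P$ and $E[|Y|\mid A,X]<\infty$. The confounder $U$ is unobserved, and $Y(a)$ is the potential outcome at dose $a$. Let $\mathcal A_x$ be the support of $A$ given $X=x$. Write $\mu(a,x)$, $M(a,x)$ and $Q_{a,x}$ for the conditional mean, a conditional median and the conditional quantile function of $Y$. A prime on a function denotes a derivative in the dose. We drop $x$ when working within one stratum.

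The upper and lower tail means are
$$
S_p^+(a,x)=\frac1p\int_{1-p}^1Q_{a,x}(v)\,dv,\qquad S_p^-(a,x)=\frac1p\int_0^pQ_{a,x}(v)\,dv .
$$
For $0<p<1$, the formula of Rockafellar and Uryasev (2002) gives
$$
S_p^+(a,x)=\min_t\big\{t+p^{-1}E[(Y-t)_+\mid a,x]\big\}.\tag{1}
$$
The mean absolute deviation $D(a,x)=E[\,|Y-M(a,x)|\mid a,x]$ equals both $S^+_{1/2}-\mu$ and $\mu-S^-_{1/2}$. For binary $Y$, it is $\min(\mu,1-\mu)$.

### 2.2 Estimands and assumptions

**Assumption 1 (Consistency and latent ignorability).** $Y=Y(A)$, and the potential outcomes are independent of $A$ given $(X,U)$. We fix a finite, jointly measurable version $m(a,x,u)$ of $E[Y(a)\mid x,u]$ with $E[Y\mid A,X,U]=m(A,X,U)$.

The *largest derivative effect* is
$$
\tau_{\max}=\inf\{\beta:\ a\mapsto m(a,X,U)-\beta a\text{ is almost surely nonincreasing on }\mathcal A_X\}.
$$
The infimum is attained when finite. The smallest derivative effect $\tau_{\min}$ is defined symmetrically. When the ADE $\theta=E[\partial_am(A,X,U)]$ exists, it lies between them. The statement $\tau_{\max}>0$ means that some increase in dose raises the mean outcome in some subgroup defined by $(X,U)$.

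**Example 1 (Partially linear model).** If $m(a,x,u)=\beta a+g(x,u)$, then $\tau_{\min}=\theta=\tau_{\max}=\beta$. Only the conditional mean is restricted.

The next assumption concerns $P$ alone and is imposed only where stated. It covers both continuous and discrete outcomes.

**Assumption 2 (Regularity).** For each $x$:

1. $\mathcal A_x=[a_0(x),a_1(x)]$ is a compact interval, and $A$ has a conditional density that is positive in its interior.
2. The law of $Y$ given $(a,x)$ is continuous in $a$ for the 1-Wasserstein distance.
3. $\mu(\cdot,x)$ has a Lipschitz derivative.

## 3 Sensitivity model

Fix $\gamma>0$. Zhang's model requires
$$
\left|\log\frac{f(a'\mid x,u)\,f(a\mid x)}{f(a\mid x,u)\,f(a'\mid x)}\right|\le\gamma|a-a'|.
$$
By Bayes' rule, this odds ratio is the likelihood ratio of $U$ between the two doses. We state the model in that form, which also applies to discrete doses.

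**Assumption 3 (Marginal $\gamma$ sensitivity model).** The laws $\Pi_{a,x}$ of $U$ given $(a,x)$ satisfy $\Pi_{a',x}\le e^{\gamma|a-a'|}\,\Pi_{a,x}$ for all $a,a'\in\mathcal A_x$.

A full-data law is *compatible* if it satisfies Assumptions 1 and 3 and induces $P$. Zhang also assumes that the latent propensity and $m$ are differentiable in the dose. We do not, and we return to this point in Remark 3. After integration by parts, Zhang's bounds for both continuous and binary outcomes read
$$
\psi_{\min}=E[\mu'(A,X)-\gamma D(A,X)],\qquad \psi_{\max}=E[\mu'(A,X)+\gamma D(A,X)].\tag{2}
$$

Our starting point is a restriction on three doses $a\le z<z'$. Put
$$
\Gamma=e^{\gamma(z'-z)},\qquad q=\frac{e^{-\gamma(z-a)}}{1+\Gamma},\qquad d=\frac{\Gamma z'-z}{\Gamma-1}-a>0.\tag{3}
$$

**Lemma 1.** *Suppose Assumptions 1 and 3 hold and $\tau_{\max}\le\beta$. For almost every $x$, there is a set of doses of conditional probability one such that, for all $a\le z<z'$ in that set and all real $t$,*
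$$
\frac{\Gamma\mu(z',x)-\mu(z,x)}{\Gamma-1}-t-\frac{E[(Y-t)_+\mid a,x]}{q}\le\beta d.\tag{4}
$$

Replacing $(A,Y)$ by $(-A,-Y)$ preserves the model and all slopes. We call the resulting version of (4) its *mirror image*.

**Remark 1.** With $a=z$ and the best $t$, inequality (4) is the two-dose tail-mean bound used by Dorn, Guo and Kallus (2025) and by Dalal and Tchetgen Tchetgen (2025). The additional information comes from $a<z$.

## 4 Solving the optimization problems

### 4.1 Largest derivative effect

We minimize $\tau_{\max}$ over all compatible laws. For $a,z\in\mathcal A_x$, let $p=\tfrac12e^{-\gamma|z-a|}$ and define
$$
\begin{aligned}
L^+(a,z,x)&=\frac{\mu'(z,x)+\gamma\{\mu(z,x)-S_p^+(a,x)\}}{1+\gamma(z-a)},&&a\le z,\\
L^-(a,z,x)&=\frac{\mu'(z,x)-\gamma\{\mu(z,x)-S_p^-(a,x)\}}{1+\gamma(a-z)},&&a\ge z.
\end{aligned}
$$
Set
$$
\beta_L=\operatorname*{ess\,sup}_x\ \max\Big\{\sup_{a\le z}L^+(a,z,x),\ \sup_{a\ge z}L^-(a,z,x)\Big\},\tag{5}
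$$
and let $-\beta_U$ be the value of (5) for the outcome $-Y$.

**Theorem 1.** *Suppose Assumption 2 holds and $\beta\in\mathbb R$. A compatible law with $\tau_{\max}\le\beta$ exists if and only if $\beta\ge\beta_L$. A compatible law with $\tau_{\min}\ge\beta$ exists if and only if $\beta\le\beta_U$. In either case, $U$ given $(A,X)$ can be taken to be Laplace with center $A$ and scale $1/\gamma$.*

At $a=z$, both $L^+$ and $L^-$ equal $\mu'-\gamma D$, the integrand of $\psi_{\min}$. To interpret the other terms, take $\beta=0$. The regression can then rise at $z$ only because latent types with high means are becoming more common. Their frequencies change at relative rate at most $\gamma$, so the upper half of the types must have mean at least $\mu(z)+\mu'(z)/\gamma$. At a lower dose $a$, these types have probability at least $p$, and their means are no smaller. They must therefore fit inside the upper tail of $Y$ at $a$. The theorem says that this obstruction and its mirror image are the only ones.

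The construction starts from $h(a)=\mu(a)-\beta a$ and its Laplace deconvolution
$$
H_\beta(u)=\begin{cases}h(a_0)-h'(a_0)/\gamma,&u\le a_0,\\ h(u)-h''(u)/\gamma^2,&a_0<u<a_1,\\ h(a_1)+h'(a_1)/\gamma,&u\ge a_1.\end{cases}\tag{6}
$$
We take $m(a,\cdot)-\beta a$ to be the isotonic regression of $H_\beta$ under the Laplace law centered at $a$.

**Corollary 1.** *Suppose Assumption 2 holds.*

1. *If $\beta_L>0$, every compatible law has $\tau_{\max}>0$. If $\beta_L\le0$, any test of $\tau_{\max}\le0$ that has level $\alpha$ under Assumptions 1 and 3 has power at most $\alpha$ at $P$, for every sample size.*
2. *If $Y$ is binary, then $\beta_L\le0$ if and only if $\mu'-\gamma D\le0$ almost surely.*

Zhang's bounds for weighted ADEs are weighted averages of $\mu'-\gamma D$. For a binary outcome, choosing the weights is therefore the only improvement available in the population value of $\gamma$ up to which a positive effect can be established. Corollary 2 below shows that other outcomes behave differently.

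### 4.2 Partially linear model

Let $\Theta$ be the set of slopes $\beta$ for which some compatible law satisfies Example 1. It is the identified set for the ADE under a constant effect.

**Theorem 2.** *Suppose Assumption 2 holds.*

1. *$\Theta\subseteq[\beta_L,\beta_U]$. This interval is contained in $[\psi_{\min},\psi_{\max}]$ whenever the expectations in (2) exist.*
2. *If $\beta\in[\beta_L,\beta_U]$ and, in almost every stratum, $H_\beta$ agrees almost everywhere with a monotone function, then $\beta\in\Theta$.*
3. *If $\mu(\cdot,x)$ is affine for almost every $x$, then $\Theta=[\beta_L,\beta_U]$.*

The interval is empty when $\beta_L>\beta_U$, in which case a constant effect is refuted. Part 3 allows the spread and shape of the errors to vary with $(a,x)$. Part 2 also covers moderately nonlinear regressions. Its monotonicity condition holds if $\mu$ is three times continuously differentiable, $\mu'-\beta$ has constant sign, and
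$$
|\mu'-\beta|\ge\max(|\mu''|/\gamma,\ |\mu'''|/\gamma^2).
$$

**Corollary 2.** *Suppose Assumption 2 holds and every $\mathcal A_x$ has length $R$. Suppose $Y=bA+k(X)+\varepsilon$ under $P$, where $\varepsilon$ is symmetric about zero, nondegenerate and independent of $(A,X)$. Let $T(r)$ be the upper tail mean of $\varepsilon$ at $p=e^{-r}/2$. Then Zhang's interval is $b\pm\gamma T(0)$, whereas*
$$
\Theta=[\beta_L,\beta_U]=[b-w,b+w],\qquad w=\gamma\min_{0\le r\le\gamma R}\frac{T(r)}{1+r}.\tag{7}
$$
*The ratio of the widths, $w/\{\gamma T(0)\}$, lies in $[1/(1+\gamma R),1]$. It equals $1$ for Laplace errors and $1/(1+\gamma R)$ for errors taking the values $\pm\sigma$. For $N(0,\sigma^2)$ errors, the minimum in (7) is at $r=\gamma R$, and $w\sim\sigma\sqrt{2\gamma/R}$ as $\gamma R\to\infty$.*

| Errors | $\gamma R=1$ | $\gamma R=2$ | $\gamma R=5$ | $\gamma R\to\infty$ |
|---|---|---|---|---|
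| Laplace | 1 | 1 | 1 | 1 |
| Normal | 0.91 | 0.81 | 0.63 | $\sim\sqrt{\pi/(\gamma R)}$ |
| Two-point | 0.50 | 0.33 | 0.17 | $\sim1/(\gamma R)$ |

*Table 1: Width of the identified set (7) relative to the interval (2).*

In this setting $\mu'-\gamma D$ is constant, so weighting does not change (2). With normal errors and $b>0$, Zhang's lower bound reaches zero at $\gamma=\sqrt{\pi/2}\,b/\sigma$. The sharp bound reaches zero at $\gamma\sim b^2R/(2\sigma^2)$ as $bR/\sigma\to\infty$, which is larger by an unbounded factor. By Theorem 1, the conclusion $\tau_{\max}>0$ survives to this larger value without any assumption of a constant effect.

Two-point errors show that pairs of doses are insufficient. The two-dose inequalities of Remark 1 give the half-width $\sigma(1-e^{-\gamma R})/R$, which strictly exceeds $w=\sigma\gamma/(1+\gamma R)$.

**Remark 2.** The condition on $H_\beta$ in Theorem 2 cannot simply be dropped. Appendix B.3 gives a law satisfying Assumption 2 for which $0\in[\beta_L,\beta_U]$ but $0\notin\Theta$.

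**Remark 3.** A Laplace confounder puts a kink in $f(a\mid x,u)$ at $a=u$. In Corollary 2, every $\beta$ with $|\beta-b|<w$ is also attained with $f(a\mid x,u)/f(a\mid x)$ continuously differentiable in $a$ (Appendix B.3). Requiring differentiability therefore does not change the half-width $w$.

### 4.3 Ordinal exposure

With finitely many doses, no regularity assumption is needed.

**Proposition 1.** *Suppose $A$ takes values $z_1<\dots<z_I$, each with positive probability given $X$. A compatible law with $\tau_{\max}\le\beta$ exists if and only if, in almost every stratum, (4) and its mirror image hold for all $t$ and all $a\le z<z'$ with $z,z'$ adjacent.*

## 5 Estimation and inference

Because (4) is linear in conditional expectations, it can be tested without estimating a derivative or a propensity score. Consider an i.i.d. sample. Using only doses and covariates, form $N$ disjoint triples of units. The units in triple $j$ must share a covariate value. Denote their doses by $a_j<z_j<z_j'$ and their outcomes by $Y_{j0},Y_{j1},Y_{j2}$.

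Define $\Gamma_j,q_j,d_j$ by (3). Let the thresholds $t_j$ depend only on the doses, the covariates and an independent sample. Put
$$
\Delta_j=\frac{\Gamma_jY_{j2}-Y_{j1}}{\Gamma_j-1}-t_j-\frac{(Y_{j0}-t_j)_+}{q_j},\qquad \nu_j=\frac{\Gamma_j^2+1}{(\Gamma_j-1)^2}+\frac1{q_j^2}.
$$
For $0<\alpha<1$, define
$$
\widehat L=\frac{\sum_j\Delta_j-B\big(\sum_j\nu_j/\alpha\big)^{1/2}}{\sum_jd_j},\tag{8}
$$
with $\widehat L=-\infty$ if $N=0$.

**Proposition 2.** *If Assumptions 1 and 3 hold and $\operatorname{Var}(Y\mid A,X)\le B^2$, then $\Pr(\widehat L\le\tau_{\max})\ge1-\alpha$ at every sample size. In the partially linear model, $\widehat L$ is thus a lower confidence limit for the ADE.*

We now compare (8) with all competing limits based on $n$ observations. Suppose there are no covariates and that, under $P$,
$$
Y=k+bA+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2)\text{ independent of }A,\qquad0<\sigma\le B.\tag{9}
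$$
Consider the partially linear laws satisfying Assumptions 1 and 3 in which $A$ is distributed as under $P$ and $Y$ given $A$ is normal with variance $\sigma^2$. Call a limit $\widetilde L_n$ *valid* if $\Pr(\widetilde L_n\le\beta)\ge1-\alpha$ under each of these laws. This asks less of a competitor than Proposition 2 provides.

**Theorem 3.** *Suppose there are no covariates and (9) holds. In each case below, the triples and thresholds in (8) can be chosen without knowing $(k,b,\sigma)$ so that $\widehat L$ has the stated behavior under $P$.*

1. *Let $A$ be supported on $[0,R]$, with $f(a)/\{a(R-a)\}^\kappa$ bounded away from zero and infinity on $(0,R)$ for some $\kappa\ge0$. Let $\delta_n=n^{-1/(5+\kappa)}$ and let $w$ be as in (7). Then $\widehat L=b-w+O_P(\delta_n)$. For every $\eta>0$, there is $c>0$ such that all valid limits satisfy*
$$
\liminf_nP(\widetilde L_n\le b-w-c\delta_n)\ge1-\alpha-\eta.
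$$
2. *Let $A\sim N(0,1)$ and $\delta_n=\sigma\sqrt\gamma\,(2\log n)^{-1/4}$. Then $\widehat L=b-\{1+o_P(1)\}\delta_n$. For every $\eta>0$, all valid limits satisfy*
$$
\liminf_nP(\widetilde L_n\le b-(1-\eta)\delta_n)\ge1-\alpha.
$$

Under rate conditions on the nuisance estimators, Zhang obtains root-$n$ limits for the wider bounds (2) with a continuous outcome. Part 1 shows that valid limits cannot approach the sharp bound at that rate. In part 2 the leading constant is also optimal: $\delta_n$ is asymptotically the half-width (7) with $R$ replaced by the sample range of the doses.

## 6 Discussion

Under Assumption 2, Theorem 1 gives the exact limit of what Zhang's model can establish about the existence of a positive subgroup effect. For binary outcomes, weighted versions of the existing bounds already reach that limit. For a linear regression with Laplace errors, the existing bounds cannot be improved even by assuming a constant effect. With normal errors, the gain is modest when $\gamma R$ is near one and unbounded as $\gamma R$ grows. It relies on the outcome tails and on the sensitivity model holding across the whole dose range.

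We have not tightened the ADE bounds when effects are unrestricted. When $H_\beta$ is not monotone, we have only an outer bound for a constant effect. The limit (8) uses a conservative critical value and exact matching, and a version suited to continuous covariates remains to be developed.

## Appendix A. Proof of results in Section 3

*Proof of Lemma 1.* Fix a stratum and put $g(a,u)=m(a,u)-\beta a$ and $h(a)=\mu(a)-\beta a$. The laws $\Pi_a$ share their null sets, so $g(\cdot,u)$ is nonincreasing for almost every $u$ under each of them. For real $s$, define
$$
C^+(a)=\int(g(a,u)-s)_+\,\Pi_a(du),\qquad C^-(a)=\int(s-g(a,u))_+\,\Pi_a(du).
$$
Iterated expectation and Jensen's inequality give
$$
C^+(a)-C^-(a)=h(a)-s,\qquad C^+(a)\le E[(Y-\beta a-s)_+\mid a].
$$
These relations hold on one set of doses of probability one for all rational $s$, and hence for all $s$ by continuity. We work on that set.

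For $a\le a'$, monotonicity of $g$ and Assumption 3 imply
$$
C^+(a')\le e^{\gamma(a'-a)}C^+(a),\qquad C^-(a')\ge e^{-\gamma(a'-a)}C^-(a).
$$
Consequently,
$$
\begin{aligned}
\Gamma\{h(z')-s\}&\le\Gamma^2C^+(z)-C^-(z)\\
&=(\Gamma^2-1)C^+(z)+h(z)-s\\
&\le(\Gamma^2-1)e^{\gamma(z-a)}C^+(a)+h(z)-s.
\end{aligned}
$$
Rearranging and dividing by $\Gamma-1$ gives
$$
\frac{\Gamma h(z')-h(z)}{\Gamma-1}\le s+\frac{E[(Y-\beta a-s)_+\mid a]}q .
$$
With $s=t-\beta a$, this is (4). ∎

## Appendix B. Proof of results in Section 4

### B.1 Helper lemmas

For integrable variables, the convex order $W_1\le_{\rm cx}W_2$ means that $EW_1=EW_2$ and $E(W_1-t)_+\le E(W_2-t)_+$ for all $t$. Let $G_W(v)$ be the integral over $[0,v]$ of the quantile function of $W$. This function is convex, and
$$
E(W-t)_+=\max_{0\le v\le1}\{G_W(1)-G_W(v)-t(1-v)\}.
$$
Thus $W_1\le_{\rm cx}W_2$ whenever $G_{W_1}\ge G_{W_2}$ with equality at $1$.

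**Lemma 2.** *Let $\pi_a$ be positive densities on a common open interval, with distribution functions $F_a$. Suppose $\pi_{a'}/\pi_a$ is nondecreasing whenever $a<a'$. For a bounded Borel function $H$, put*
$$
K_a(v)=\int_0^vH(F_a^{-1}(y))\,dy .
$$
*Let $\check K_a$ be the greatest convex minorant of $K_a$ on $[0,1]$, and let $g(a,u)$ be its left derivative at $F_a(u)$. Then:*

1. *$g(a,u)$ is nonincreasing in $a$ for every $u$.*
2. *If $G_W\le K_a$ with equality at $1$, then $g(a,U)\le_{\rm cx}W$ for $U\sim\pi_a$.*
3. *If $H$ agrees almost everywhere with a nondecreasing function, then $g(a,\cdot)$ does not depend on $a$.*

*Proof.* For part 1, fix $t$ and extend the densities by zero. Let $\zeta_a$ be the largest minimizer of
$$
z\longmapsto\int_{-\infty}^z(H-t)\,\pi_a
$$
over the closure of the interval in $[-\infty,\infty]$. The minimizers of $\check K_a(v)-tv$ form the convex hull of the minimizers of $K_a(v)-tv$, so the largest is $F_a(\zeta_a)$. A convex function has a nonpositive left derivative at $v$ exactly when its largest minimizer is at least $v$. This gives the switching relation
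$$
g(a,u)\le t\iff u\le\zeta_a .
$$

It remains to show that $\zeta_{a'}\ge\zeta_a$ for $a'>a$. By minimality, $\int_z^{\zeta_a}(H-t)\pi_a\le0$ for every $z\le\zeta_a$. With $\lambda=\pi_{a'}/\pi_a$, Fubini's theorem gives
$$
\int_z^{\zeta_a}(H-t)\,\pi_{a'}=\int_0^\infty\left\{\int_{(z,\zeta_a)\cap\{\lambda>y\}}(H-t)\,\pi_a\right\}dy\le0,
$$
because each inner domain is empty or an interval with right endpoint $\zeta_a$. At dose $a'$, the point $\zeta_a$ is therefore at least as good as every point to its left. Hence $\zeta_{a'}\ge\zeta_a$.

For part 2, $\check K_a$ is the integrated quantile function of $g(a,U)$, and it agrees with $K_a$ at $0$ and $1$. Since $G_W$ is a convex minorant of $K_a$, we have $G_W\le\check K_a$ with equality at $1$.

For part 3, $K_a$ is already convex, so $g(a,\cdot)$ is the left-continuous version of $H$ for every $a$. ∎

**Lemma 3.** *Let the kernel $\Pi_{a,x}$ satisfy Assumption 3, and let $g$ be jointly measurable. Suppose that, for each $(a,x)$ and $U\sim\Pi_{a,x}$, the variable $g(a,x,U)$ is below the $P$-law of $Y-\beta a$ given $(a,x)$ in convex order. Then some compatible law has $m=\beta a+g$ and has $\Pi_{a,x}$ as the conditional law of $U$.*

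*Proof.* We use the measurable form of Strassen's theorem (Leskelä and Vihola, 2017, Theorem 1.3). It states that if two probability kernels into $\mathbb R$ have finite means and are pointwise in convex order, then they admit a kernel of couplings $(W_1,W_2)$ with $E[W_2\mid W_1]=W_1$.

Apply it with index $(a,x)$. Let $\Xi(a,x,y,\cdot)$ be a jointly measurable conditional quantile function of $W_2$ given $W_1=y$. On the null set where its mean is not $y$, redefine it to be the constant $y$.

Draw $(X,A)$ from $P$, draw $U$ from $\Pi_{A,X}$, and let $V$ be an independent uniform variable on $(0,1)$. Set
$$
Y(a)=\beta a+\Xi(a,X,g(a,X,U),V),\qquad Y=Y(A).
$$
The potential outcomes are functions of $(X,U,V)$, so latent ignorability holds. Their conditional mean is $\beta a+g$, and $Y$ has the required law given $(A,X)$. The same joint law results from drawing $(X,U)$ first and then $A$, so $U$ may be regarded as preceding the exposure. ∎

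### B.2 Largest derivative effect

*Proof of Theorem 1.* The statement about $\tau_{\min}$ follows from the one about $\tau_{\max}$ by changing the sign of $Y$.

*Necessity.* By Assumption 2, the set of doses in Lemma 1 is dense. Fix $a\le z<a_1$ in this set and let $z'\downarrow z$ within it. The first term of (4) tends to $\mu(z)+\mu'(z)/\gamma$, while $q\to p$ and $d\to z-a+1/\gamma$. Choosing $t$ optimally and using (1), we obtain $L^+(a,z)\le\beta$.

Wasserstein continuity makes $S_p^+(a)$ jointly continuous in $(p,a)$ for $p>0$. The inequality therefore extends to all $a\le z$. The mirror image gives $L^-\le\beta$, so $\beta\ge\beta_L$.

*Sufficiency.* Let $\beta\ge\beta_L$. After discarding a null set of strata, $L^\pm\le\beta$ everywhere. Fix a stratum, let $H=H_\beta$, and put $\pi_a(u)=\frac\gamma2e^{-\gamma|u-a|}$. These densities satisfy Assumption 3 by the triangle inequality, and their likelihood ratios are monotone. The function $H$ is bounded because $h'$ is Lipschitz. We set $h''=0$ where it does not exist.

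With $p=\frac12e^{-\gamma|z-a|}$, we have
$$
\begin{aligned}
\int_z^\infty H\pi_a&=p\,\{h(z)+h'(z)/\gamma\},&&a\le z\le a_1,\\
\int_{-\infty}^zH\pi_a&=p\,\{h(z)-h'(z)/\gamma\},&&a_0\le z\le a.
\end{aligned}\tag{10}
$$
Indeed, the two sides of each identity are absolutely continuous in $z$ and have the same derivative almost everywhere. They agree at $a_1$ and $a_0$, respectively. Adding the identities at $z=a$ gives $K_a(1)=h(a)$.

Let $G_a$ be the integrated quantile function of $Y-\beta a$ given $a$, so that $G_a(1)=h(a)$. We check that $G_a(v)\le K_a(v)$ for $v=F_a(z)$ in three ranges.

- If $a\le z\le a_1$, then $v=1-p$. The inequality $L^+(a,z)\le\beta$ says that $h(z)+h'(z)/\gamma\le S_p^+(a)-\beta a$. By (10), $K_a(1)-K_a(v)\le G_a(1)-G_a(v)$.
- If $a_0\le z\le a$, then $v=p$. The inequality $L^-(a,z)\le\beta$ says that $h(z)-h'(z)/\gamma\ge S_p^-(a)-\beta a$. By (10), $K_a(v)\ge G_a(v)$.
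- On $[0,F_a(a_0)]$ and on $[F_a(a_1),1]$, the function $K_a$ is affine and $G_a$ is convex. The inequality holds at the endpoints and hence throughout.

Let $g$ be the function in Lemma 2. It is jointly measurable in $(a,x,u)$ by the max–min formula for isotonic regression,
$$
g(a,u)=\sup_{l<u}\ \inf_{r>u}\ \frac{\int_l^rH\pi_a}{\int_l^r\pi_a},
$$
in which $l$ and $r$ may be restricted to rationals. Part 2 of Lemma 2 and Lemma 3 give a compatible law with $m=\beta a+g$. Part 1 of Lemma 2 shows that this law has $\tau_{\max}\le\beta$. ∎

*Proof of Corollary 1.* Part 1 is Theorem 1 at $\beta=0$, since $\beta_L\le0$ means that $P$ is the observed law of a member of the null hypothesis.

In part 2, necessity follows by taking $a=z$. Conversely, suppose $\mu'\le\gamma\min(\mu,1-\mu)$ almost surely. By continuity, this holds at every dose in almost every stratum. For $a\le z$, Grönwall's inequality gives $\mu(z)\le e^{\gamma(z-a)}\mu(a)$. Therefore
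$$
\mu(z)+\mu'(z)/\gamma\le\min\{2\mu(z),1\}\le\min\{\mu(a)/p,1\}=S_p^+(a),
$$
so $L^+\le0$. The same argument for $(-A,1-Y)$ gives $L^-\le0$. ∎

### B.3 Partially linear model

*Proof of Theorem 2.* A partially linear law has $\tau_{\min}=\tau_{\max}=\beta$, so Theorem 1 gives $\beta_L\le\beta\le\beta_U$. Taking $a=z$ in (5) gives $\beta_L\ge\mu'-\gamma D$ almost surely, and likewise $\beta_U\le\mu'+\gamma D$. Taking expectations proves part 1.

For part 2, use the construction of Theorem 1 in strata where $H_\beta$ is nondecreasing. By part 3 of Lemma 2, $g$ does not depend on $a$. In the other strata, use the construction for $(-Y,-\beta)$, which is available because $\beta\le\beta_U$, and change signs back.

For part 3, an affine $h$ makes (6) monotone for every $\beta$. ∎

*Proof of Corollary 2.* With $r=\gamma|z-a|$, symmetry gives $S_p^\pm(a)=\mu(a)\pm T(r)$. Hence
$$
L^\pm(a,z)=b-\gamma T(r)/(1+r).
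$$
The same calculation applies to $-Y$, and Theorem 2 gives (7). Also $D=T(0)$. The bounds on the ratio follow because $T$ is nondecreasing. For Laplace errors, $T(r)=(1+r)T(0)$ by memorylessness of the exponential distribution. For two-point errors, $T(r)=\sigma$.

For normal errors, let $y_r$ satisfy $\Pr(\varepsilon>y_r)=e^{-r}/2$. Differentiating the tail mean gives
$$
T'(r)=T(r)-y_r=E[\varepsilon-y_r\mid\varepsilon>y_r].
$$
This is strictly decreasing in $r$, because the normal hazard is strictly increasing. Since $T'(0)=T(0)$, it follows that $T(r)>(1+r)T'(r)$ for $r>0$. Thus
$$
\frac{d}{dr}\frac{T(r)}{1+r}<0\qquad(r>0).\tag{11}
$$
Finally, $T(r)\sim y_r\sim\sigma\sqrt{2r}$ as $r\to\infty$. ∎

*Example for Remark 2.* Let $A$ be uniform on $[0,1]$, with no covariates. Let $U$ be binary with $\Pr(U=1\mid a)=1-e^{-\gamma a}/2$, and put $Y(a)=(1-\eta a^2)U$. Assumptions 1–3 hold and $\tau_{\max}\le0$, so $\beta_L\le0$. For small $\eta>0$ we have $\mu'>0$, so the unconfounded law shows that $\beta_U\ge0$.

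Suppose a compatible law had $m(a,u)=g(u)$. Then $g\le1-\eta a^2$ almost surely under $\Pi_a$, for almost every $a$. These laws share their null sets, so $g\le1-\eta$ almost surely. Applying Assumption 3 to the nonnegative function $1-\eta-g$ gives
$$
\mu'(0)\le\gamma\{1-\eta-\mu(0)\}=\gamma(1/2-\eta).
$$
This contradicts $\mu'(0)=\gamma/2$. ∎

*Proof of Remark 3.* Put $c=b-\beta$ and choose $\eta>0$ with $|c|(1+\gamma\eta)\le w$. Let $U=A+Z/\gamma+\eta V'$, where $Z$ is standard Laplace, $V'$ is uniform on $[-1,1]$, and $Z$, $V'$ and $(A,X)$ are independent. The conditional density of $U$ is continuously differentiable in $a$. As a mixture of shifted Laplace densities, it satisfies Assumption 3.

Let $\widetilde H(u)=u$ on $[a_0-\eta,a_1+\eta]$. Set $\widetilde H=a_1+\eta+1/\gamma$ above this interval and $\widetilde H=a_0-\eta-1/\gamma$ below it. By memorylessness, given $A=a$, the variable $\widetilde H(U)-a$ is a conditional expectation of $Z/\gamma+\eta V'$. It has mean zero and absolute value at most $R+\eta+1/\gamma$. Both of its tail means at $p=e^{-r}/2$ are therefore at most
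$$
\{1+\min(r,\gamma R)\}/\gamma+\eta
$$
in absolute value. By (7), this bound times $|c|$ is at most $T(r)$ for all $r\ge0$. Hence $c\{\widetilde H(U)-a\}\le_{\rm cx}\varepsilon$, and Lemma 3 applies with $g=k(x)+c\widetilde H(u)$. ∎

### B.4 Ordinal exposure

*Proof of Proposition 1.* Necessity is Lemma 1. For sufficiency, fix a stratum and put $\Gamma_j=e^{\gamma(z_{j+1}-z_j)}$, with $\Gamma_0=\Gamma_I=\infty$. We use the truncated geometric mechanism on this grid,
$$
\Pr(J=j\mid a)=\Big(1-\frac1{1+\Gamma_{j-1}}-\frac1{1+\Gamma_j}\Big)e^{-\gamma|a-z_j|},\qquad 1\le j\le I.
$$
These masses are positive. For $j<I$, their partial sums telescope to
$$
\Pr(J>j\mid a)=\frac{e^{-\gamma(z_j-a)}}{1+\Gamma_j}\quad(a\le z_{j+1}),\qquad
\Pr(J\le j\mid a)=\frac{e^{-\gamma(a-z_{j+1})}}{1+\Gamma_j}\quad(a\ge z_j).
$$
In particular, they sum to one. They satisfy Assumption 3 and have monotone likelihood ratios.

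The matrix $(e^{-\gamma|z_i-z_j|})$ is positive definite, so there is a function $H$ with $E[H(J)\mid a]=h(a)$ at every dose. The law of $J$ given $J>j$ is the same for all $a\le z_{j+1}$, and its law given $J\le j$ is the same for all $a\ge z_j$. Solving the two equations for $h(z_j)$ and $h(z_{j+1})$ shows that the corresponding conditional means of $H(J)$ are
$$
\frac{\Gamma_jh(z_{j+1})-h(z_j)}{\Gamma_j-1}\qquad\text{and}\qquad\frac{\Gamma_jh(z_j)-h(z_{j+1})}{\Gamma_j-1}.
$$

Let $U$ be uniform on $(J-1,J)$, and regard $H$ as a step function of $U$. Then $K_a$ is piecewise affine, with knots $\Pr(J\le j\mid a)$. Define $G_a$ as in the proof of Theorem 1. Inequality (4) and formula (1) give $G_a\le K_a$ at the knots with $a\le z_j$. The mirror image gives it at the knots with $a\ge z_{j+1}$. There is equality at $0$ and $1$, so convexity of $G_a$ extends the inequality to $[0,1]$. Lemmas 2 and 3 complete the proof. ∎

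## Appendix C. Proof of results in Section 5

*Proof of Proposition 2.* We may assume $\tau_{\max}<\infty$. Condition on the doses, the covariates and the independent sample. The $\Delta_j$ are then independent, and Lemma 1 shows that their means are almost surely at most $\tau_{\max}d_j$. Their variances are at most $B^2\nu_j$, since a 1-Lipschitz map cannot increase variance. Chebyshev's inequality gives the result. ∎

### C.1 Upper bounds in Theorem 3

Use half of the sample to compute the least squares line $\widehat\mu$ and the residual standard deviation $\widehat\sigma$. From the other half, form as many disjoint triples as possible with one dose in each of three windows. Take $t_j=\widehat\mu(a_j)+\widehat\sigma\xi_n$. The windows and $\xi_n$ are specified below.

Put $s_j=t_j-\mu(a_j)$. Under (9), the conditional mean of $\Delta_j$ is $bd_j-\chi_j$, where
$$
\chi_j=s_j+E(\varepsilon-s_j)_+/q_j
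$$
and the expectation is over $\varepsilon$ alone. With bars denoting averages over triples, Chebyshev's inequality gives
$$
\widehat L=b-\frac{\bar\chi+O_P\big(\sqrt{\max_j\nu_j/N}\big)}{\bar d}.\tag{12}
$$

*Part 1.* Take $\xi_n=\Phi^{-1}(1-e^{-\gamma R}/2)$ and the windows
$$
[0,\delta_n],\qquad[R-3\delta_n,R-2\delta_n],\qquad[R-\delta_n,R].
$$
With probability tending to one, $N$ has exact order $n\delta_n^{1+\kappa}=\delta_n^{-4}$. Uniformly in $j$,
$$
\nu_j=O(\delta_n^{-2}),\qquad d_j=R+1/\gamma+O(\delta_n),\qquad q_j=e^{-\gamma R}/2+O(\delta_n),
$$
and $s_j=\sigma\xi_n+O_P(n^{-1/2})$. The threshold $\sigma\xi_n$ attains the minimum in (1) for $\varepsilon$ at $p=e^{-\gamma R}/2$. Hence $\bar\chi=T(\gamma R)+O_P(\delta_n)$, and (12) gives $\widehat L=b-w+O_P(\delta_n)$.

*Part 2.* Let $x_n=\sqrt{2\log n}$ and $y_n=x_n-\sqrt{x_n}$. Take $\xi_n=2\sqrt{\gamma x_n}+1$ and the windows
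$$
[-y_n,-y_n+1],\qquad[y_n-3,y_n-2],\qquad[y_n-1,y_n].
$$
Each window has probability at least $\phi(y_n)$, where $\phi$ is the standard normal density. With probability tending to one, $N$ therefore exceeds a constant multiple of $\exp(x_n^{3/2}-x_n/2)$.

Uniformly in $j$, we have $1/q_j\le2e^{2\gamma x_n}$, $\nu_j=O(e^{4\gamma x_n})$ and $d_j\sim2x_n$. The stochastic term in the numerator of (12) is thus $o_P(1)$. Also $s_j=\sigma\xi_n+o_P(1)$ uniformly in $j$. With probability tending to one, it follows that
$$
E(\varepsilon-s_j)_+\le\sigma\phi(s_j/\sigma)\le\sigma e^{-2\gamma x_n}\quad\text{for all }j.
$$
Hence $\bar\chi=2\sigma\sqrt{\gamma x_n}+O_P(1)$. By (12),
$$
b-\widehat L=\{1+o_P(1)\}\,\sigma\sqrt{\gamma/x_n}=\{1+o_P(1)\}\delta_n.\qquad∎
$$

### C.2 Lower bounds in Theorem 3

Suppose a law in the class defining validity has slope $\beta_n$ and observed law $P_n$. Then every valid limit satisfies
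$$
P(\widetilde L_n\le\beta_n)\ge1-\alpha-\operatorname{TV}(P^{\otimes n},P_n^{\otimes n}).\tag{13}
$$
We construct such laws in the two cases.

*Part 1.* Let $\rho=\gamma w/2$ and $\ell=c_1\delta_n$, with $c_1>0$ to be chosen. For large $n$, we have $\ell<\min(R/2,1/\gamma)$. Define
$$
e(a)=\frac\rho2\big\{(a-R+\ell)_+^2-(\ell-a)_+^2\big\}.
$$
Let $P_n$ be (9) with its regression function replaced by $k+ba-e(a)$. This law satisfies Assumption 2.

By (11) and compactness, there is $c_2>0$ such that
$$
\gamma T(r)/(1+r)\ge w+c_2(\gamma R-r)\qquad(0\le r\le\gamma R).
$$
Let $a\le z$ and $r=\gamma(z-a)$. Since $e$ is nondecreasing, under $P_n$ we have
$$
\begin{aligned}
L^+(a,z)&=b-\frac{\gamma T(r)}{1+r}-\frac{e'(z)+\gamma\{e(z)-e(a)\}}{1+r}\\
&\le b-w-c_2\gamma(R-z)-\frac{\rho\{\ell-(R-z)\}_+}{1+\gamma R}\\
&\le b-w-c_3\ell,
\end{aligned}
$$
where $c_3=\min\{c_2\gamma,\rho/(1+\gamma R)\}$. The same bound holds for $L^-$, because $e(R-a)=-e(a)$. Thus $\beta_n=b-w-c_3\ell$ is at least $\beta_L(P_n)$.

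For this slope, $h'\ge w-\rho\ell\ge\rho/\gamma>0$. The unconfounded law then shows that $\beta_n\le\beta_U(P_n)$. Moreover, $-h''=e''$ takes the values $-\rho,0,\rho$ in that order. Hence $H_{\beta_n}$ is nondecreasing inside $(0,R)$, and $h'\ge\rho/\gamma$ makes its jumps at $0$ and $R$ nonnegative. Part 2 of Theorem 2 now gives a partially linear law with slope $\beta_n$ that induces $P_n$.

The Kullback–Leibler divergence between the two samples is
$$
\frac n{2\sigma^2}\int_0^Re(a)^2f(a)\,da\le Cn\ell^{5+\kappa}=Cc_1^{5+\kappa},
$$
where $C$ depends on neither $n$ nor $c_1$. By Pinsker's inequality, the total variation in (13) is at most $\eta$ when $c_1$ is small. Taking $c=c_1c_3$ proves the claim.

*Part 2.* Let $w_n$ be the half-width (7) for $R=2x_n$, where $x_n=\sqrt{2\log n}$. Corollary 2 gives $w_n\sim\delta_n$. On the dose interval $[-x_n,x_n]$, it also gives a partially linear construction with slope $\beta_n=b-w_n$. Denote the ingredients of that construction in Lemma 3 by $\Pi_a$, $g$ and $\Xi$.

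Let $\bar a$ be the projection of $a$ onto $[-x_n,x_n]$. Draw $A\sim N(0,1)$ and $U\sim\Pi_{\bar A}$, and put
$$
Y(a)=\beta_na+\Xi(\bar a,g(U),V).
$$
Projection is 1-Lipschitz, so Assumption 3 holds on the whole line. The law is partially linear, and
$$
Y\mid A=a\ \sim\ N(k+\beta_na+w_n\bar a,\ \sigma^2).
$$
This agrees with (9) for $|a|\le x_n$. The total variation in (13) is therefore at most
$$
nP(|A|>x_n)\le2n\phi(x_n)/x_n\longrightarrow0 .
$$
Since $w_n\ge(1-\eta)\delta_n$ for large $n$, the claim follows. ∎
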